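\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bP}{{\bf P}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bN}{{\bf N}}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\title{One Short Proof for the Ye--Narayan Secret Key and Private Key
Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Narayan used Wyner's syndrome code to construct keys for four
binary source models. The keys are exactly uniform and perfectly secret,
disagree with exponentially small probability, and have rates near
capacity. We prove their four theorems, for their own keys, by one short
and self-contained argument. Each key turns out to be the index of the
subinterval in which a uniform point of the unit interval falls. Secrecy
and uniformity are then immediate, and agreement follows by counting the
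sequences that straddle a boundary. The argument also shows that, in the
two models with a biased source, the sorting of sequences by type can be
dropped from the construction.
\end{abstract}

\section{Introduction}
Terminals with correlated observations can use a public discussion to
agree on a key about which the discussion reveals almost nothing
\cite{Mau93,AhlCsi93}. Such a key is called a secret key (SK). It is
called a private key (PK) if it is also hidden from designated helper
terminals. For memoryless sources, Csisz\'ar and Narayan \cite{CsiNar04}
determined the largest SK and PK rates, and expressed them through a
problem of Slepian--Wolf (SW) data compression.

Ye and Narayan \cite{YeNar05} turned this connection into constructions
for four binary models. First, syndromes of a linear code are published,
as in Wyner's scheme \cite{Wyn74}, so that the terminals can recover one
of the observed sequences. Next, a key is read off from that sequence. If
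the sequence is uniform, the key is its position in its coset. If it is
biased, the key is its position in a ``regular subset'' of typical
sequences with a common coset and a common type. The four resulting
theorems are proved in the journal version \cite{YeNar12}. The proofs
there proceed model by model. They rely on Elias's coding theorem
\cite{Eli55} and on two propositions, concerning typical sets and
successive decoding, each of which has an appendix of its own.

We prove the four theorems together. The main observation is that all the
keys arise from a single rule: lay a set of sequences along the unit
interval in proportion to their probabilities, and cut the interval into
equal parts. Positions in cosets, positions in regular subsets, and the
random key assigned to the remaining sequences are all instances of this
rule. Secrecy and uniformity therefore need to be checked only once, and
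the check is that a density equals $1$. Two further observations remove
the extra work in the multiterminal models. In the PK model, the helper's
sequence is independent of the sequence that supplies the key, so no
estimate for conditionally typical sets is needed. In the Markov chain
model, successive decoding needs only a union bound, since a decoder can
always add noise of its own. We also include brief proofs of the tail
bound and the coding theorem that are used, so that no step rests on a
cited result.

The tools are classical. The rule above is the randomized probability
integral transform (see \cite{Rus09}) followed by a uniform quantizer.
Subdividing an interval, and packing light atoms into bins of equal mass,
are familiar from random number generation \cite{HanHos97,VemVer95}.
Quantiles have been used to obtain keys with zero leakage from continuous
sources \cite{GroSko16}. Our separate treatment of atypical and leftover
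sequences, and our use of noise variables in the Markov chain model,
follow \cite{YeNar12}. For two terminals, perfectly secret keys can also
be obtained from the leftover hash lemma and a maximal coupling
\cite{HayTya16}; that route produces keys other than those of
\cite{YeNar05}.

\section{Preliminaries}
Terminal $i$ observes $\bX_i$, a column vector of $n$ i.i.d.\ copies of a
binary random variable (rv) $X_i$. Terminals may randomize privately, and
$\bF$ denotes all their public communication. Logarithms are to base $2$,
$h$ is the binary entropy function, $I(\cdot\wedge\cdot)$ is mutual
information, and $\oplus$ is addition modulo $2$. A {\it Bernoulli$(r)$
sequence} consists of $n$ i.i.d.\ bits, each equal to $1$ with probability
$r$.

Let $X$ be a nonconstant binary rv and let $\xi>0$. A sequence $\bx$ is
{\it typical}, written $\bx\in T_{X,\xi}$, if
$|-\log P_X^n(\bx)-nH(X)|\le n\xi$. Chernoff's method gives
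\begin{equation}\label{tail}
\Pr(\bX\notin T_{X,\xi})\le 2\cdot 2^{-n\gamma},
\qquad \gamma=\gamma(\xi)>0.
\end{equation}
Indeed, $Z=-\log P_X(X)-H(X)$ has mean $0$, and
${\mathbb E}\,2^{|Z|}\le{\mathbb E}[2/P_X(X)]=4$. Expanding the
exponential yields ${\mathbb E}\,2^{\pm sZ}\le 1+4s^2\le 2^{6s^2}$ for
$0<s\le1$. By Markov's inequality each of the two tails is at most
$2^{n(6s^2-s\xi)}$, and we take $s=\min\{1,\xi/12\}$.

A binary $m\times n$ parity check matrix $\bP$ of rank $m$ divides
$\{0,1\}^n$ into $2^m$ cosets of size $2^{n-m}$, one for each syndrome
$\bP\bx$. Let $f$ map each syndrome to a word of least weight in its
coset. For a Bernoulli$(r)$ sequence $\bV$ with $r<\frac12$, the word
$f(\bP\bV)$ is a most likely value of $\bV$ given $\bP\bV$. Put
\[
e(r)=\Pr(f(\bP\bV)\ne\bV).
\]
This is the error probability of the maximum likelihood decoder
${\bf y}\mapsto{\bf y}\oplus f(\bP{\bf y})$ on a binary symmetric channel
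with crossover probability $r$. Both parts of the next lemma are standard;
part (a) is due to Elias \cite{Eli55}.

{\bf Lemma 1}: Let $0<p<\frac12$ and $\varepsilon>0$.

(a) For some $\eta>0$ and all large $n$, there is a $\bP$ with
\begin{equation}\label{good}
m<n[h(p)+\varepsilon],\qquad e(p)<2^{-n\eta}.
\end{equation}

(b) For every $\bP$ and $0\le r\le p$, we have $e(r)\le e(p)$.

{\it Proof}: (a) Let $L$ be the set of words whose Bernoulli$(p)$
probability is at least $2^{-n[h(p)+\varepsilon/3]}$, so that
$|L|\le2^{n[h(p)+\varepsilon/3]}$. Decoding succeeds if $\bV\in L$ and no
other word of $L$ has the same syndrome. Choose a uniformly random matrix
with $m=\lceil n[h(p)+2\varepsilon/3]\rceil$ rows. Two distinct words
share a syndrome with probability $2^{-m}$, so some matrix has
$e(p)\le\Pr(\bV\notin L)+2^{-n\varepsilon/3}$. Apply (\ref{tail}), and
delete redundant rows, which leaves the cosets unchanged.

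(b) Let $\bV$ and $\bN$ be independent Bernoulli$(r)$ and
Bernoulli$(\frac{p-r}{1-2r})$ sequences. Then $\bV\oplus\bN$ is
Bernoulli$(p)$, so $\bN\oplus f(\bP\bV\oplus\bP\bN)$ differs from $\bV$
with probability $e(p)$. For each value of $\bN$ this is an estimate of
$\bV$ from $\bP\bV$, and no such estimate is better than $f(\bP\bV)$.
\done

From now on, $\bP$ is {\it any} parity check matrix satisfying
(\ref{good}).

\section{Main Results}
The models, constructions and theorems below are those of \cite{YeNar05},
with the same numbering. Model 3 is given in the more general form for
trees from \cite{YeNar12}. The capacities, known from
\cite{Mau93,AhlCsi93,CsiNar04}, are quoted only for comparison.
Throughout, $0<p<\frac12$ and $0<q<1$.

\medskip
\noindent{\bf MODEL 1:} {\it $X_2$ is a uniform bit, and $X_1=X_2\oplus V$,
where $V$ is independent of $X_2$ and $\Pr(V=1)=p$.} The SK-capacity is
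$1-h(p)$.

\noindent{\it (i) SW data compression}: Terminal 1 publishes
$\bF=\bP\bX_1$, and terminal 2 estimates $\bX_1$ by
\[
\hat\bX_2=\bX_2\oplus f(\bP\bX_1\oplus\bP\bX_2).
\]

\noindent{\it (ii) SK construction}: Number the members of each coset from
$1$ to $M=2^{n-m}$, for instance by the columns of a standard array. The
keys $K_1$ and $K_2$ are the numbers of $\bX_1$ and $\hat\bX_2$.

{\bf Theorem 1}: These keys satisfy
\begin{gather*}
\Pr(K_1\ne K_2)<2^{-n\eta},\qquad I(K_1\wedge\bF)=0,\\
H(K_1)=\log M>n[1-h(p)-\varepsilon].
\end{gather*}

\noindent{\bf MODEL 2:} {\it This is Model 1 with $\Pr(X_2=1)=q$. Thus
$(X_1,X_2)$ has the probability mass function (pmf)}
\begin{align*}
Q(0,0)&=(1-p)(1-q), & Q(0,1)&=pq,\\
Q(1,0)&=p(1-q), & Q(1,1)&=(1-p)q.
\end{align*}
The SK-capacity is
\begin{equation}\label{cap}
C=I(X_1\wedge X_2)=H(X_1)-h(p),
\end{equation}
where $H(X_1)=h(p+q-2pq)$.

\noindent{\it (i) SW data compression}: Proceed as in Model 1.

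\noindent{\it (ii) SK construction}: Fix $\xi>0$ and $\varepsilon'$ with
$\xi+\varepsilon<\varepsilon'\le C$, and let $M=2^{n(C-\varepsilon')}$.
As in \cite{YeNar05}, we treat $M$ as an integer. (Rounding it down leaves
the proof unchanged and lowers the rate by at most $1/n$.) In each coset,
group the members of $T_{X_1,\xi}$ by type, that is, by weight. From each
group remove disjoint subsets of size $M$, in any manner, so that at most
$M$ sequences remain. These are the {\it regular subsets}; number the
members of each from $1$ to $M$. The keys $K_1$ and $K_2$ are the numbers
of $\bX_1$ and $\hat\bX_2$. A terminal whose sequence has no number draws
its key uniformly from $\{1,\dots,M\}$, independently of everything else.

{\bf Theorem 2}: For some
$\eta'=\eta'(\eta,\xi,\varepsilon,\varepsilon')>0$ and all large $n$,
\begin{gather*}
\Pr(K_1\ne K_2)<2^{-n\eta'},\qquad I(K_1\wedge\bF)=0,\\
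H(K_1)=\log M=n[I(X_1\wedge X_2)-\varepsilon'].
\end{gather*}

\noindent{\bf MODEL 3:} {\it The terminals $1,\dots,d$ are the vertices of
a tree. For each edge $l=\{u,v\}$, the pair $(X_u,X_v)$ is as in Model 1
with a parameter $p_l<\frac12$. Moreover, given $X_u$, the rv $X_v$ is
independent of the collection of rvs on $u$'s side of $l$.} When the tree
is a path, this is the Markov chain of \cite{YeNar05}. Let
$p=\max_l p_l$, and let $j$ be an end of an edge attaining the maximum.
The SK-capacity is $1-h(p)$.

\noindent{\it (i) SW data compression}: Each terminal $i$ publishes
$\bP\bX_i$; a leaf other than $j$ may stay silent. Terminal $i$ estimates
$\bX_j$ by decoding successively along the path from $i$ to $j$. The
result is
\begin{equation}\label{path}
\hat\bX_i=\bX_i\oplus\bigoplus_{\{u,v\}}f(\bP\bX_u\oplus\bP\bX_v),
\end{equation}
where the sum is over the edges of that path.

\noindent{\it (ii) SK construction}: With $M=2^{n-m}$ and the numbering of
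Model 1, $K_i$ is the number of $\hat\bX_i$. Here $\hat\bX_j=\bX_j$.

{\bf Theorem 3}: For some $\eta'=\eta'(\eta,d)>0$ and all large $n$,
\begin{gather*}
\Pr(K_1=\dots=K_d)>1-2^{-n\eta'},\quad I(K_j\wedge\bF)=0,\\
H(K_j)=\log M>n[1-h(p)-\varepsilon].
\end{gather*}

\noindent{\bf MODEL 4:} {\it Terminals 1 and 2 seek a key that is private
from terminal 3, and the joint pmf is}
\begin{equation}\label{four}
P_{X_1X_2X_3}(x_1,x_2,x_3)=\tfrac12\,Q(x_1,x_2\oplus x_3).
\end{equation}
This formula reproduces the eight probabilities listed in \cite{YeNar05}.
It shows that $(X_1,X_2\oplus X_3)$ is the source of Model 2 and is
independent of the uniform bit $X_3$. In particular, the PK-capacity
$I(X_1\wedge X_2|X_3)$ equals the number $C$ of Model 2.

\noindent{\it (i) SW data compression}: The communication is
$\bF=(\bX_3,\bP\bX_1)$. Terminal 2 decodes as in Model 1, using
$\bX_2\oplus\bX_3$ in place of $\bX_2$.

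\noindent{\it (ii) PK construction}: Given $\bX_3=\bx_3$, proceed as in
Model 2, but use the sequences $\bx$ that are jointly typical with
$\bx_3$, and group them by their joint type with $\bx_3$. Joint typicality
means that $\bx\in T_{X_1,\xi}$, $\bx_3\in T_{X_3,\xi}$ and
\[
|-\log P^n_{X_1X_3}(\bx,\bx_3)-nH(X_1,X_3)|\le n\xi.
\]
The joint type is specified by the weights of $\bx$ on and off the support
of $\bx_3$. We keep the condition $\varepsilon'>\xi+\varepsilon$, which is
weaker than the condition $\varepsilon'>2\xi+\varepsilon$ of
\cite{YeNar05}.

{\bf Theorem 4}: For some
$\eta'=\eta'(\eta,\xi,\varepsilon,\varepsilon')>0$ and all large $n$,
\begin{gather*}
\Pr(K_1\ne K_2)<2^{-n\eta'},\qquad I(K_1\wedge\bX_3,\bF)=0,\\
H(K_1)=\log M=n[I(X_1\wedge X_2|X_3)-\varepsilon'].
\end{gather*}

\section{Proof of Theorems 1--4}
Write $X,\bX,K$ for $X_1,\bX_1,K_1$, or for $X_j,\bX_j,K_j$ in Model 3.

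\medskip
\noindent{\it (i) SW data compression}: In each model, $\bF$ is a function
of $\bP\bX$ and a rv $W$ that is {\it independent of} $\bX$. In Models 1
and 2, take $W$ constant, and in Model 4 take $W=\bX_3$. In Model 3, let
$W$ consist of the noise sequences $\bV_l=\bX_u\oplus\bX_v$ of all the
edges $l=\{u,v\}$. Each $\bX_i$ is $\bX$ plus a sum of these, so
$(\bP\bX,W)$ determines $\bF$. To see the independence, grow the tree from
$j$ one edge at a time. By the Markov property, each new $\bV_l$ is
Bernoulli$(p_l)$ given all the sequences already reached.

Let $\delta$ be the probability that some terminal's estimate of $\bX$ is
wrong. In Models 1, 2 and 4, $\delta=e(p)$. In Model 3, all the estimates
(\ref{path}) are correct if $f(\bP\bV_l)=\bV_l$ for every $l$, so Lemma
1(b) gives $\delta\le(d-1)e(p)$.

\medskip
\noindent{\it (ii) The interval rule}: Suppose that each coset is
partitioned into ordered {\it cells}, which in Model 4 may depend on
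$\bX_3$. For each cell $D$, divide $(0,1]$ into consecutive intervals
$J(\bx)$, $\bx\in D$, open on the left and closed on the right, of lengths
\[
|J(\bx)|=P_X^n(\bx)/P_X^n(D).
\]
{\it A terminal holding $\bx$ privately draws a uniform point $U$ of
$J(\bx)$, and takes $\lceil MU\rceil$ as its key.}

In a cell of $M$ equiprobable sequences, the $k$th sequence has the
interval $(\frac{k-1}{M},\frac kM]$, and so has key $k$. In a cell of one
sequence, the interval is $(0,1]$, and the key is a fresh uniform rv.
Hence the rule yields exactly the keys of Section III. In Models 1 and 3
the cells are the cosets. In Models 2 and 4 they are the regular subsets,
whose members have equal weight and so equal probability, together with
all the other sequences as singletons.

\medskip
\noindent{\it (iii) Secrecy and uniformity}: Condition on $W$ and on the
cell $D$ that contains $\bX$. Since $W$ is independent of $\bX$, each
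$\bx\in D$ has conditional probability $|J(\bx)|$. The point $U$ drawn for
$\bX$ therefore has density $1$ on $(0,1]$. Thus $K$ is uniform on
$\{1,\dots,M\}$ and independent of $(W,D)$. As $D$ determines $\bP\bX$,
\[
H(K)=\log M,\qquad I(K\wedge W,\bF)=0.
\]
The stated rates follow from the choice of $M$ and (\ref{good}).

\medskip
\noindent{\it (iv) Agreement}: Call $\bx$ {\it split} if the interior of
$J(\bx)$ contains one of the points $\frac1M,\dots,\frac{M-1}M$. All
terminals that hold the same unsplit sequence obtain the same key, so
\begin{equation}\label{agree}
\Pr(\mbox{the keys disagree})\le\delta+\Pr(\bX\mbox{ is split}).
\end{equation}
In Models 1 and 3 no sequence is split, which proves Theorems 1 and 3.

For Models 2 and 4, fix the value of $W$; this does not change the pmf of
$\bX$. In Model 4, $X_3$ is uniform and independent of $X$, so joint
typicality of $\bx$ with $\bx_3$ just means $\bx\in T_{X,\xi}$. In both
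models, then, a typical split sequence is one of the at most $M$ sequences
left over in its group. There are at most $2^m(n+1)^2$ groups, and a
typical sequence has probability at most $2^{-n[H(X)-\xi]}$. By
(\ref{tail}), (\ref{good}) and (\ref{cap}),
\begin{align}
\Pr(\bX&\mbox{ is split})\nonumber\\
&\le 2\cdot2^{-n\gamma}+2^m(n+1)^2M\,2^{-n[H(X)-\xi]}\nonumber\\
&\le 2\cdot2^{-n\gamma}+(n+1)^2\,2^{-n(\varepsilon'-\varepsilon-\xi)}.
\label{split}
\end{align}
With (\ref{agree}), this proves Theorems 2 and 4 for any positive
$\eta'<\min\{\eta,\gamma(\xi),\varepsilon'-\varepsilon-\xi\}$. \done

\medskip
Step (iii) holds for every choice of cells. Consequently, the regular
subsets can be left out of the construction altogether.

{\bf Corollary}: In Models 2 and 4, let $\varepsilon<\varepsilon'\le C$ and
$M=2^{n(C-\varepsilon')}$, and apply the interval rule with the whole
cosets as cells. The resulting keys satisfy the conclusions of Theorems 2
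and 4, with $\eta'=\eta'(\eta,\varepsilon,\varepsilon')>0$.

{\it Proof}: Each point $k/M$ splits at most one sequence in each coset,
so fewer than $2^mM$ sequences are split. Hence (\ref{split}) holds with
$\xi=(\varepsilon'-\varepsilon)/2$, even without the factor $(n+1)^2$.
Steps (i) and (iii) and the bound (\ref{agree}) are unchanged. \done

\end{document}
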